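\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algorithmic}
\newcommand{\LTLf}{LTL$_f$\xspace}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\WP}{\mathit{WP}}
\newcommand{\tier}{\operatorname{tier}}
\newcommand{\Succ}{\operatorname{succ}}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\nm}[1]{\mathit{#1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LTLf Adaptive Synthesis for Multi-Tier Goals:\\
Linear in Retry-Free Domains, EXPTIME-Hard in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive strategy for a chain of $n$ increasingly demanding \LTLf objectives enforces, at every history, the highest objective that can be enforced, and keeps open the highest one that a cooperative environment could add. De Giacomo, Parretti, and Zhu proposed to compute such strategies by solving quadratically many games, and stated that they always exist. We make the number of games linear and correct the existence statement. We prove that a domain admits an adaptive strategy for every such goal exactly when it is \emph{retry-free}, a condition on its transition graph. On these domains, given the automata of the objectives, we construct an adaptive strategy in time proportional to the explicit size of the domain times the total number of automaton states. The strategy spends time linear in $n$ per move, which includes solving at most $n-1$ further games per execution. On arbitrary domains, within the same construction and per-move bounds, we obtain a strategy that always enforces the highest enforceable objective, and departs from adaptivity only at histories from which no adaptive strategy exists. Avoiding such histories is intractable: for explicit domains and automata, existence of an adaptive strategy is EXPTIME-complete, even with objectives of constant size.
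\end{abstract}

\section{Introduction}

Synthesis for Linear Temporal Logic on finite traces (\LTLf) \cite{DV13,DV15} lets an agent compute its own strategy for a temporally extended task in a nondeterministic planning domain \cite{DR18}. When the task cannot be guaranteed, best-effort synthesis \cite{ADR21,DPZ23} still yields a strategy that profits from favorable responses of the environment.

De Giacomo, Parretti, and Zhu \cite{DPZ25} extended this idea to \emph{multi-tier goals}, which are chains $\varphi_1,\dots,\varphi_n$ of increasingly demanding objectives. Their \emph{adaptive strategies} have two duties at every history. They must enforce the highest enforceable objective. They must also keep open the highest objective that is attainable, with the help of the environment, without endangering that guarantee. The main result of \cite{DPZ25} states that adaptive strategies always exist and can be computed from two games for each objective and one for each pair of objectives, so at a cost quadratic in $n$.

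Other work on several objectives concentrates on guarantees. Strongly optimal strategies for quality measures \cite{CBM18} and incremental max-observation strategies \cite{CSTZ26} maximize the guaranteed value after each history. The latter allow arbitrary weighted objectives and are computed on the product of all $n$ automata. Multi-property synthesis \cite{WSAPDV26} finds the sets of objectives that can be enforced together. A technique linear in the number of tiers is known for one objective in a multi-tier \emph{environment} \cite{ADPR24}. For multi-tier goals we know of no improvement on the quadratic bound.

The two duties have also been studied in quantitative games, through the antagonistic and antagonistic-cooperative values of Brenguier et al.\ \cite{BPRS16}. They observe that some games have no strategy attaining both values at every history. The requirement of \cite{DPZ25} is weaker, but it meets the same obstacle. The \emph{Help-me} game of \cite{BPRS16,BJPRV18} gives a three-state domain with no adaptive strategy (Section~\ref{sec:example}). Thus Theorems~1 and~4 of \cite{DPZ25} do not hold as stated, and an improvement must also say when its output can be adaptive.

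Our main contribution is a technique that is \emph{linear} in $n$ (Theorem~\ref{thm:main}). It produces adaptive strategies on the \emph{retry-free} domains, which we prove to be exactly the domains where every multi-tier goal has one (Theorem~\ref{thm:existence}). Before execution it solves single-objective games only, so its cost depends on the sum of the automata sizes instead of the sum of their pairwise products. The resulting strategy solves $O(n)$ further games in each execution, a small piece at each move. On arbitrary domains the technique always fulfills the first duty, and fulfills the second at every history from which an adaptive strategy exists.

Two facts make this possible. First, along an execution the enforceable tier can only rise and the attainable tier can only fall, so at most $n-1$ pairs of objectives ever matter. Second, a move that keeps the attainable tier open can be found without knowing that tier, so the agent can act while it computes. Interleaving computation with execution is itself a classical device of real-time search \cite{Korf90} and dynamic data structures \cite{Ove83}.

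We complement the technique with two lower bounds. Finding an adaptive strategy whenever one exists is EXPTIME-hard, even for explicit domains and objectives of constant size (Theorem~\ref{thm:hard}). Moreover, for a fixed domain and $n$ at most proportional to the automata size, our general bound on the length of executions is tight (Theorem~\ref{thm:length}).

\section{Preliminaries}

\paragraph{\LTLf.}
Formulas are built from atoms with the Boolean connectives, strong next $\Next$, and until $\Until$, and are evaluated on finite nonempty traces. We use $\Diamond$ and $\Box$ as usual. \LTLf defines exactly the first-order definable sets of such traces, and each formula $\varphi$ has an equivalent deterministic finite automaton (DFA) with $2^{2^{O(|\varphi|)}}$ states \cite{DV13}.

\paragraph{Nondeterministic Planning Domains.}
A domain over fluents $\F$ is a tuple $\P=(S,s_0,Act,React,\alpha,\beta,\delta)$ with $s_0\in S\subseteq 2^\F$. In state $s$ the agent picks an action $a\in\alpha(s)\neq\emptyset$, the environment picks a reaction $r\in\beta(s,a)\neq\emptyset$, and the next state is $\delta(s,a,r)$. Distinct reactions give distinct states. In \cite{DPZ25}, $S=2^\F$; we allow unreachable states to be omitted. We write $\Succ(s,a)=\{\delta(s,a,r):r\in\beta(s,a)\}$ and $d=|Act|\cdot|React|$. Every state counts as reachable from itself. A \emph{sink} is a state that is its own only successor.

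A \emph{history} $h$ is a finite sequence of such steps from $s_0$, and $|h|$ is the number of steps. It satisfies a formula if its sequence of states does. The \emph{successors} of an action $a$ at $h$ are the extensions of $h$ by one step with action $a$.

A \emph{strategy} $\sigma$ maps each history to a legal action or to $\bot$, meaning stop. A \emph{play of $\sigma$ from $h$} extends $h$ by following $\sigma$, either forever or until $\sigma$ stops. We write $\H(\sigma,h)$ for the histories on these plays from $h$ onward, and $\H(\sigma)=\H(\sigma,s_0)$. Strategies that read only states, as in \cite{DPZ25}, are equally powerful, since they can recompute their own past actions.

\paragraph{Reachability Games.}
Consider a finite transition system with a target set $E$ and a set of permitted actions at each state. The \emph{attractor} of $E$ is the least set containing $E$ and every state with a permitted action whose successors all lie in the set. The \emph{rank} of a state is the iteration at which it is added. The attractor can be computed in linear time, together with an action that surely lowers the rank at each of its states outside $E$ \cite{AG11}. Outside the attractor, every permitted action has a successor outside the attractor. Solving a \emph{game} means computing an attractor or, in the cooperative case, performing a backward breadth-first search.

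\section{Multi-Tier Goals}

\begin{definition}[Multi-Tier Goal \cite{DPZ25}]
A multi-tier goal for $\P$ is a sequence $\Phi=\langle\varphi_1,\dots,\varphi_n\rangle$ of \LTLf formulas such that every history satisfying $\varphi_{i+1}$ satisfies $\varphi_i$.
\end{definition}

We let $\tier(h)$ be the largest $i$ such that $h$ satisfies $\varphi_i$, or $0$ if there is none. Infinite plays have tier $0$.

\begin{definition}[Values]
The \emph{winning value} $w(h)$ is the largest $\ell\ge0$ such that, for some strategy, all plays from $h$ have tier at least $\ell$. The \emph{pending value} $p(h)$ is the largest $k$ such that, for some strategy, all plays from $h$ have tier at least $w(h)$ and one has tier at least $k$. A strategy attaining $p(h)$ is a \emph{witness} for $h$.
\end{definition}

Since the agent may stop, $\tier(h)\le w(h)\le p(h)$. In the terms of \cite{DPZ25}, with winning understood from $h$, the maximally winning objective is $\varphi_{w(h)}$ when $w(h)\geq1$. When $p(h)>w(h)$, the objective $\varphi_{p(h)}$ is the maximally winning-pending one if $w(h)\ge1$, and the maximally pending one if $w(h)=0$.

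Unless stated otherwise, the input consists of the transition table of $\P$ and DFAs $\A_1,\dots,\A_n$ over the alphabet $S$, where $\A_i$ agrees with $\varphi_i$ on histories. We write $N_i$ for the number of states of $\A_i$, and $N=\max_i N_i$. Running times refer to a unit-cost random access machine.

\section{\LTLf Adaptive Synthesis for Multi-Tier Goals}

\begin{definition}[Adaptive Strategy]\label{def:adaptive}
Consider the following conditions on a strategy $\sigma$ at a history $h$.
\begin{description}
\item[(W)] All plays of $\sigma$ from $h$ have tier at least $w(h)$.
\item[(P)] If $p(h)>w(h)$, then $\sigma(h)=\sigma'(h)$ for some strategy $\sigma'$ that has a play from $h$ of tier at least $p(h)$.
\end{description}
The strategy is \emph{adaptive from $h$} if both hold throughout $\H(\sigma,h)$, and \emph{adaptive} if it is adaptive from $s_0$. A history is \emph{viable} if some strategy is adaptive from it.
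\end{definition}

Adaptivity here is Definition~4 of \cite{DPZ25} with its three cases merged. That definition also asks that $\sigma'$ not enforce $\varphi_{p(h)}$, which is automatic when $p(h)>w(h)$. It is natural to require in addition that $\sigma'$ be a witness for $h$. We call the resulting condition (P$^+$), and speak of \emph{strongly adaptive} strategies and \emph{strongly viable} histories.

Existence depends on whether the environment can invite the agent to repeat an attempt forever.

\begin{definition}[Retry-Free Domain]
A transition $(s,b,t)$, with $t\in\Succ(s,b)$, is \emph{one-shot} if $s$ is not reachable from any state of $\Succ(s,b)\setminus\{t\}$. The domain is \emph{retry-free} if, for every $s$ reachable from $s_0$, every $a\in\alpha(s)$, and every $t\in\Succ(s,a)$, there is a one-shot transition $(s,b,t)$ with $\Succ(s,b)\subseteq\Succ(s,a)$.
\end{definition}

For example, a domain is retry-free if every nondeterministic action makes an irreversible change, such as consuming a resource or revealing the status of a gate once and for all. Deterministic actions may form arbitrary cycles.

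\begin{theorem}\label{thm:existence}
For a domain $\P$ the following are equivalent: (i)~$\P$ is retry-free; (ii)~every multi-tier goal has an adaptive strategy in $\P$; (iii)~every goal with two tiers has an adaptive strategy in $\P$.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{thm:main}
In each of the two cases below, a strategy $\sigma$ with the stated properties can be constructed in time
\[O\bigl(d\,|S|\,(N_1+\dots+N_n)\bigr)\]
by solving $2n$ single-objective games. The strategy takes time $O(n+d)$ per move, including its work on further games.
\begin{enumerate}
\item[(a)] Let $\P$ be retry-free. Then $\sigma$ is adaptive. In each play it solves at most $n-1$ further games, in total time $O(nd|S|N^2)$, and makes $O(n|S|N^2)$ moves at histories with $w\ge1$.
\item[(b)] Let $\P$ be arbitrary and let $K\in\mathbb N$ be given. Then $\sigma$ satisfies (W) at every $h\in\H(\sigma)$, and (P) at every $h\in\H(\sigma)$ that is viable or has $|h|<K$. In each play it solves at most $2(n-1)$ further games, in total time $O(nd|S|N^3)$, and makes at most $K+O(n|S|N^3)$ moves at histories with $w\ge1$.
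\end{enumerate}
\end{theorem}

Solving a game for every pair of objectives takes time of order $n^2d|S|N^2$ in the worst case. Our construction time is smaller by a factor $nN$. In case (a), the bound on all game solving, before and during execution, is smaller by a factor $n$. In the measures of \cite{DPZ25}, the cost of solving games is doubly exponential in the objectives, exponential in $|\F|$, and linear in $n$. The strategy of case (b) is adaptive on every instance whose histories are all viable, whether or not the domain is retry-free.

\section{Illustration Example}\label{sec:example}

A courier robot starts in state $\nm{door}$. It can $\nm{leave}$, reaching the sink $\nm{depot}$. It can also $\nm{knock}$, after which it either reaches the sink $\nm{inside}$ or remains at $\nm{door}$. Its objectives are
\[\varphi_1=\Diamond(\nm{inside}\lor\nm{depot}),\qquad \varphi_2=\Diamond\nm{inside}.\]
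This is the Help-me game \cite{BJPRV18}, also \cite[Example~9]{BPRS16}, written as a planning problem.

At every history that has stayed at the door, $w=1$. Also $p=2$, as witnessed by knocking once more and leaving if the door stays closed. Condition (P) excludes both leaving and stopping, so an adaptive strategy must always knock. If the door never opens, this violates (W). Hence no adaptive strategy exists. Here Theorem~\ref{thm:main}(b) gives a strategy that is prepared to knock at least $K$ times and eventually leaves.

Now suppose that an unanswered knock moves the robot to a state $\nm{yard}$. There it can leave for the depot, or $\nm{climb}$, ending either inside or in a sink $\nm{broken}$. This domain is retry-free, and knocking once and then leaving is adaptive.

The fixpoint in Algorithm~2 of \cite{DPZ25} misses this strategy. It accepts an action only if each outcome is already in the fixpoint or makes $\varphi_2$ unsatisfiable while $\varphi_1$ stays enforceable. The yard is of neither kind, since there $\varphi_2$ is satisfiable but only by risking $\varphi_1$. The algorithm therefore falls back on a strategy for $\varphi_1$, which may leave at once. We use a different fixpoint, and our proofs do not rely on the theorems of \cite{DPZ25}.

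\section{Building Blocks}

We write $\T_i$, $\T_{i,j}$, and so on, for the product of $\P$ with the indicated automata. Only legal actions and reactions are included, and the automata read the domain states starting with $s_0$. Each history determines a state of each product, so we apply sets and functions on product states directly to histories.

\paragraph{Single Objectives.}
As in \cite{DPZ23}, we solve two games on $\T_i$. The first gives the attractor $W_i$ of the accepting states, and a strategy $\kappa_i$ that stops at accepting states and lowers the rank elsewhere in $W_i$. The second gives the set $C_i$ of states with a path to an accepting state, and the first action $\nu_i$ of a shortest such path. Let $W_0$ and $C_0$ contain all histories. As sets of histories, both $W_i$ and $C_i$ shrink as $i$ grows, and $w(h)=\max\{i:h\in W_i\}$.

An action is \emph{$i$-safe} at $h$ if all its successors lie in $W_i$, and \emph{$i$-open} if some successor lies in $C_i$. Safe actions are the deferring moves of \cite{ZD22}. Two observations will be used throughout.
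\begin{itemize}
\item If all plays of a strategy from $h$ have tier at least $\ell$, then every action it takes on these plays from $h$ onward is $\ell$-safe.
\item If $p(h)>w(h)$, then (P) holds at $h$ if and only if $\sigma(h)$ is a $p(h)$-open action. Stopping is excluded because $\tier(h)\le w(h)$.
\end{itemize}

\begin{lemma}\label{lem:mono}
If $h'$ is a successor of a $w(h)$-safe action at $h$, then $w(h)\le w(h')\le p(h')\le p(h)$.
\end{lemma}
\begin{proof}
The first inequality is safety. For the last, play the action at $h$ and follow a witness from $h'$. From every other successor, enforce tier $w(h)$. All resulting plays have tier at least $w(h)$, and one has tier at least $p(h')$.
\end{proof}

When $w(h)\ge1$, let $\textsc{Greedy}(h)$ be a $w(h)$-safe action that is $i$-open for the largest possible $i$, or $\bot$ if no action is $w(h)$-safe. This choice uses only the single-objective games.

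\begin{lemma}\label{lem:greedy}
The choice $\textsc{Greedy}(h)$ satisfies (P) at $h$. If it is $\bot$, then $\tier(h)=w(h)$.
\end{lemma}
\begin{proof}
If $p(h)>w(h)$, a witness starts with an action that is $w(h)$-safe and $p(h)$-open. By maximality, the greedy action is $p(h)$-open too. If no action is $w(h)$-safe, a witness must stop at $h$, so $\tier(h)=w(h)$.
\end{proof}

\paragraph{Pairs of Objectives.}
Greedy moves alone may cycle forever. Algorithm~\ref{alg:pair} computes the information needed for progress. It has a \emph{basic mode}, used for Theorem~\ref{thm:main}(a), and a \emph{general mode}, used for Theorem~\ref{thm:main}(b). Its running time is $O(d|S|N^2)$ in the former and $O(d|S|N^3)$ in the latter.

\begin{algorithm}[t]
\caption{$\textsc{SolvePair}(\ell,k)$, for $1\le\ell<k\le n$}\label{alg:pair}
\begin{algorithmic}[1]
\STATE On $\T_{\ell,k}$, compute the set $\WP_{\ell k}$ of states from which a path of $\ell$-safe actions reaches a state accepting for $\A_k$. Call the length of a shortest such path the \emph{distance}.
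\STATE At each state of $\WP_{\ell k}$ with positive distance, select a transition that has an $\ell$-safe action and lowers the distance. Select a one-shot one if possible. Let $\eta_{\ell k}$ give its action.
\STATE In basic mode, let $X_{\ell k}=\emptyset$.
\STATE In general mode, on $\T_{\ell,\ell+1,k}$ let $E_{\ell k}=W_{\ell+1}\cup\overline{\WP_{\ell k}}$. Permit the actions that are $\ell$-safe and $k$-open. Compute the attractor $X_{\ell k}$ of $E_{\ell k}$ and rank-lowering actions $\xi_{\ell k}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:wp}
We have $h\in\WP_{\ell k}$ if and only if, for some strategy, all plays from $h$ have tier at least $\ell$ and one has tier at least $k$. If $\tier(h)<k$, the first actions of such strategies are exactly the $\ell$-safe actions with a successor in $\WP_{\ell k}$. In particular, if $w(h)=\ell$, then $p(h)\ge k$ if and only if $h\in\WP_{\ell k}$.
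\end{lemma}
\begin{proof}
For such a strategy, a play of tier at least $k$ is a path of the required kind. Conversely, given a path, follow it and stop at its end. If the environment leaves the path, the history is in $W_\ell$, and we continue with $\kappa_\ell$. Both constructions preserve the first action.
\end{proof}

Intuitively, $X_{\ell k}$ is the region from which the agent can force one of the two values to change, using only moves compatible with (W) and (P). An adaptive strategy must be able to do so.

\begin{lemma}\label{lem:exit}
In general mode, if $h$ is viable and $1\le w(h)=\ell<k=p(h)$, then $h\in X_{\ell k}$.
\end{lemma}
\begin{proof}
Let $\sigma$ be adaptive from $h$. Suppose that $g\in\H(\sigma,h)$ has $w(g)=\ell$, $p(g)=k$, and $g\notin X_{\ell k}$. By (W) and (P), $\sigma(g)$ is an $\ell$-safe and $k$-open action. It therefore has a successor $g'\notin X_{\ell k}$. As $g'\notin E_{\ell k}$, we have $g'\notin W_{\ell+1}$ and $g'\in\WP_{\ell k}$. Lemmas~\ref{lem:mono} and~\ref{lem:wp} give $w(g')=\ell$ and $p(g')=k$.

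If $h\notin X_{\ell k}$, repeating this step yields an infinite play of $\sigma$ from $h$. Its tier is $0<\ell$, contrary to (W).
\end{proof}

\section{Synthesis Technique}

Before execution we solve the $2n$ single-objective games. For each state of each $\T_i$, we record which actions are $i$-safe and which are $i$-open. We also mark the one-shot transitions. For this we compute the strongly connected components of $\P$ and count, for each $s$ and $b$, the states of $\Succ(s,b)$ in the component of $s$. The total time is $O(d|S|\sum_iN_i)$.

The strategy $\sigma$ is the program in Algorithm~\ref{alg:move}. Between moves it keeps the states of the automata, a step counter up to $K$, and an integer $k$, initially $n$. It also keeps at most one \emph{job}, which is a possibly unfinished run of Algorithm~\ref{alg:pair}. A job builds its products and initializes its tables as part of its own run, so it can be started or discarded in constant time. In basic mode we set $K=\infty$ and omit the counter.

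\begin{algorithm}[t]
\caption{The move of $\sigma$ at the current history $h$}\label{alg:move}
\begin{algorithmic}[1]
\STATE Update the automata. Let $\ell=\max\{i:h\in W_i\}$ and $m=\max\{i:h\in C_i\}$.
\STATE If $\ell=0$, \textbf{return} $\nu_m(h)$ if $m\ge1$, and $\bot$ otherwise.
\STATE If $\ell=k$, \textbf{return} $\kappa_\ell(h)$.
\STATE If the job is not $\textsc{SolvePair}(\ell,k)$, replace it by a new run of $\textsc{SolvePair}(\ell,k)$. Advance the job by $d$ instructions, or until it finishes.
\STATE If the job is unfinished, \textbf{return} $\textsc{Greedy}(h)$.
\STATE If $h\notin\WP_{\ell k}$, set $k:=k-1$ and \textbf{return} $\textsc{Greedy}(h)$.
\STATE If $h\in X_{\ell k}$, \textbf{return} $\xi_{\ell k}(h)$.
\STATE If $|h|<K$, \textbf{return} $\eta_{\ell k}(h)$.
\STATE \textbf{Return} $\kappa_\ell(h)$.
\end{algorithmic}
\end{algorithm}

A job solves its games for all product states. Its result is therefore usable wherever the agent has moved in the meantime. The next lemma holds in both modes and on every domain. Line numbers refer to Algorithm~\ref{alg:move}.

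\begin{lemma}\label{lem:inv}
For every $h\in\H(\sigma)$:
\begin{enumerate}
\item[(i)] $p(h)\le k$ when the move at $h$ begins;
\item[(ii)] either $\sigma(h)$ is a $w(h)$-safe action, or $\sigma(h)=\bot$ and $\tier(h)=w(h)$;
\item[(iii)] if Line~7 is reached then $p(h)=k$, and (P) holds at $h$ unless Line~9 is reached;
\item[(iv)] every finite play of $\sigma$ from $h$ has tier at least $w(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i)--(iii) by induction on $|h|$. Initially $k=n$, so (i) holds. Assume (i) at $h$. Then $\ell=w(h)\le p(h)\le k$.

If Line~2 returns, then $p(h)=m$, $\tier(h)=0$, and every action is $0$-safe. When $m\ge1$, the action $\nu_m(h)$ is $m$-open. If Line~3 returns, then $p(h)=\ell$, so (P) is vacuous. The choice $\kappa_\ell(h)$, in Line~3 or~9, satisfies (ii) by its definition. Lemma~\ref{lem:greedy} covers Lines~5 and~6. The decrement in Line~6 preserves $p(h)\le k$ by Lemma~\ref{lem:wp}.

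If Line~7 is reached, then $h\in\WP_{\ell k}$, so $p(h)=k$ by Lemma~\ref{lem:wp}. Moreover $h\notin E_{\ell k}$, and $h$ has positive distance because $\tier(h)\le\ell<k$. Hence the action returned in Line~7 or~8 is defined. It is $\ell$-safe and $k$-open, where for Line~8 we use $\WP_{\ell k}\subseteq C_k$.

This proves (ii) and (iii) at $h$, and Lemma~\ref{lem:mono} gives (i) at the successors. Finally, (ii) shows that $w$ never decreases along a play and equals the tier when the play stops. This is (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Time per move.} Line~1 takes time $O(n)$ and Line~4 takes time $O(d)$. To compute $\textsc{Greedy}(h)$, scan the $\ell$-safe actions with one counter $c$, initially $0$. While $c<n$ and the current action is $(c+1)$-open, increment $c$ and record that action. An $(i+1)$-open action is also $i$-open, and every $\ell$-safe action is $1$-open. So the last recorded action is a greedy choice, found in time $O(n+|Act|)$. All other operations are table lookups.

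\emph{Number of games.} Fix a play. A \emph{stage} is a maximal block of consecutive moves that begin with the same pair $(\ell,k)$, where $\ell\ge1$. By Lemma~\ref{lem:inv}, $\ell$ never decreases and $\ell\le k$, while $k$ never increases. Thus $k-\ell\in\{0,\dots,n-1\}$ strictly decreases from one stage to the next. There are at most $n$ stages, and at most $n-1$ of them have $\ell<k$. Each of these starts one job. This gives the stated number of games and total time.

It remains to bound the length of the stages. This also proves (W): every play from a history of $\H(\sigma)$ with $w\ge1$ is then finite, and Lemma~\ref{lem:inv}(iv) applies. A stage with $\ell=k$ has at most $|S|N$ moves, because $\kappa_\ell$ lowers the rank. Consider a stage with $\ell<k$. Line~6 returns at most once in it.

\emph{Case (a).} Use basic mode. Line~9 is never reached, so (P) always holds. Line~5 returns $O(|S|N^2)$ times before the job finishes. The remaining moves form a consecutive block of moves from Line~8.

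We claim that the transition selected at each of these moves is one-shot. Let $(s,a,t)$ be any $\ell$-safe transition that lowers the distance. Retry-freeness gives a one-shot $(s,b,t)$ with $\Succ(s,b)\subseteq\Succ(s,a)$. From a given product state, the next product state depends only on the next domain state. Hence $b$ is $\ell$-safe and $(s,b,t)$ also lowers the distance, which proves the claim.

Each move of the block therefore lowers the distance or leaves the current strongly connected component of $\P$ forever. No state of $\T_{\ell,k}$ can repeat in the block: between two occurrences the play would stay in one component, so the distance would have decreased. The block thus has at most $|S|N^2$ moves.

\emph{Case (b).} Use general mode. If Line~9 is reached, then $|h|\ge K$, $p(h)=k>\ell\geq1$, and $h\notin X_{\ell k}$. By Lemma~\ref{lem:exit}, $h$ is not viable. With Lemma~\ref{lem:inv}(iii), this proves the assertion about (P).

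Line~8 returns at most $K$ times in the entire play. Within one stage, Line~5 returns $O(|S|N^3)$ times. Once Line~7 returns, the play stays in $X_{\ell k}$ with decreasing rank until it reaches $E_{\ell k}$. At that point either $w$ has increased or Line~6 ends the stage. So Line~7 returns at most $|S|N^3$ times, and Line~9 does not return after it in that stage. Line~8 never returns after Line~9. Hence the moves of the stage from Line~9 are consecutive, and there are at most $|S|N$ of them because they follow $\kappa_\ell$. Summing over the stages gives the bound.
\end{proof}

A greedy move may keep $\varphi_{p(h)}$ open only along continuations that endanger the guarantee. Definition~\ref{def:adaptive} permits this, while (P$^+$) does not. If the agent may pause to compute, linearly many games also suffice for the stronger condition.

\begin{theorem}\label{thm:strong}
If the bound on the time of an individual move is dropped, Theorem~\ref{thm:main} holds with ``strongly adaptive'', (P$^+$), and ``strongly viable'' in place of ``adaptive'', (P), and ``viable''.
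\end{theorem}
\begin{proof}
Make three changes. In Line~4, run the job to completion. In Line~6, go back to Line~3 after decrementing $k$. In the game for $X_{\ell k}$, permit only $\ell$-safe actions with a successor in $\WP_{\ell k}$.

When $1\le w(h)=\ell<k=p(h)$, Lemma~\ref{lem:wp} says that these are exactly the actions satisfying (P$^+$). The proof of Lemma~\ref{lem:exit} therefore applies to strongly viable histories. Greedy moves no longer occur, both $\eta_{\ell k}$ and $\xi_{\ell k}$ choose such actions, and $\nu_m$ starts a witness when $w(h)=0<m$. So Lemma~\ref{lem:inv} holds with (P$^+$).

Each new job has a smaller value of $k-\ell$ than the previous one, so there are at most $n-1$ jobs. Define stages by the pair with which a move returns. The bounds on their lengths then follow as before.
\end{proof}

On domains with retries, (P) can be kept everywhere if the guarantee is only required with probability one.

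\begin{corollary}\label{cor:as}
On any domain, the basic mode satisfies (P) throughout $\H(\sigma)$, with the construction time, time per move, and number of games of Theorem~\ref{thm:main}(a). Suppose that, for some $\varepsilon>0$, each legal reaction is drawn with probability at least $\varepsilon$ after every history and action. Then from every $h\in\H(\sigma)$ the play has tier at least $w(h)$ with probability one.
\end{corollary}
\begin{proof}
Retry-freeness was used only to prove termination. An infinite play from a history with $w\ge1$ eventually stays in one stage and uses only Line~8. From any such move, with probability at least $\varepsilon^{|S|N^2}$ the reactions follow the selected transitions until the stage ends. The stage does end within $|S|N^2$ such moves, since distance zero implies $w\ge k>\ell$. Thus infinite plays have probability zero, and Lemma~\ref{lem:inv}(iv) applies.
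\end{proof}

\section{Limits of Adaptive Synthesis}

\paragraph{Domains with Retries.}
We first show that the class of domains in Theorem~\ref{thm:main}(a) cannot be enlarged.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Theorem~\ref{thm:main}(a) shows that (i) implies (ii), and (iii) is a special case of (ii). Suppose that retry-freeness fails at $s,a,t$. Let $U$ be the set of states in $\Succ(s,a)\setminus\{t\}$ from which $s$ is reachable. Then for every $b\in\alpha(s)$,
\begin{equation}\label{eq:retry}
t\in\Succ(s,b)\subseteq\Succ(s,a)\quad\Longrightarrow\quad\Succ(s,b)\cap U\ne\emptyset.
\end{equation}

For each $u\ne s$ from which $s$ is reachable, choose the first edge of a shortest path from $u$ to $s$. These edges and the edges $(s,u)$ with $u\in U$ are the \emph{track edges}. A history is \emph{on track} if all its steps follow track edges. Identify each state with its conjunction of literals, and let $\theta$ be the disjunction of $u\land\Next v$ over the track edges $(u,v)$. Define
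\[
\varphi_1=\neg\Diamond\Bigl(s\land\Next\neg\!\!\bigvee_{u\in\Succ(s,a)}\!\!u\Bigr),\qquad
\varphi_2=\theta\Until\bigl(s\land\Next(t\land\neg\Next\nm{true})\bigr).
\]
The first formula says that every step from $s$ ends in $\Succ(s,a)$. The second says that the history stays on track until a final step $(s,t)$. Thus $\varphi_2$ implies $\varphi_1$.

Let $h$ be on track. Since $(s,t)$ is not a track edge, $\tier(h)=1$, and so $w(h)\ge1$. Also $p(h)=2$: follow the chosen edges to $s$, play $a$, and stop, stopping earlier if the environment deviates. A strategy satisfying (W) and (P) at $h$ must therefore choose a $1$-safe and $2$-open action $b$. This follows from (W) alone if $w(h)=2$, and from both conditions if $w(h)=1$.

As $b$ is $2$-open, either it has a successor on track, or $h$ ends in $s$ and $t\in\Succ(s,b)$. In the second case $1$-safety gives $\Succ(s,b)\subseteq\Succ(s,a)$, so by \eqref{eq:retry} it again has a successor on track. The initial history is on track. An adaptive strategy would thus have an infinite play, contradicting (W). So (iii) fails.
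\end{proof}

\paragraph{Complete Synthesis.}
The strategy of Theorem~\ref{thm:main}(b) may pass from a viable history to a nonviable one, although another choice would have avoided it. No efficient technique can rule this out.

\begin{theorem}\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(a)] In time polynomial in $nd|S|\prod_iN_i$, one can decide whether an adaptive strategy exists and compute one if so.
\item[(b)] For explicit domains and DFAs, deciding existence is EXPTIME-complete. Hardness holds with all $|\varphi_i|$ and $N_i$ bounded by a constant.
\item[(c)] With the objectives given as formulas, there are no function $f$ and integer $e\ge1$ such that existence is decidable in time $f(\max_i|\varphi_i|)\cdot2^{|\F|^e}\cdot n^e$.
\end{enumerate}
The lower bounds also apply to computing the first action of an adaptive strategy, under the promise that one exists.
\end{theorem}

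Part (c) shows, unconditionally, that no complete technique is polynomial in $n$ in the sense of \cite[Theorem~5]{DPZ25}.

\begin{proof}
(a) Use the reachable part of $\T_{1,\dots,n}$. The values $w$ and $p$ depend only on the product state, and can be computed from the sets $W_i$, $C_i$, and $\WP_{\ell k}$. Call a state \emph{settled} if $w=p$. At the other states, permit the actions that are $w$-safe and $p$-open. Let $V_1$ be the attractor of the settled states. Let $V\supseteq V_1$ be the largest set in which every state outside $V_1$ has $w=0$ and a permitted action with all successors in $V$. It is computed by repeatedly deleting states that violate this condition.

We claim that $h$ is viable exactly when $h\in V$. On $V\setminus V_1$, play a permitted action that stays in $V$. On unsettled states of $V_1$, lower the rank. On settled states, follow $\kappa_w$, or stop if $w=0$. By Lemma~\ref{lem:mono}, $w$ never decreases, and once the state is settled it remains settled with the same value. States of $V$ with $w\ge1$ lie in $V_1$, so (W) holds. Condition (P) holds by the choice of actions.

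Conversely, an adaptive strategy chooses permitted actions at unsettled histories, and all their successors are viable. From a history outside $V_1$ it has an infinite play, so such a history must have $w=0$. The states of viable histories thus satisfy the condition defining $V$.

(b) Membership follows from (a). For hardness we use that, for polynomial bounds $m\ge|x|$, alternating space $O(m)$ equals deterministic time $2^{O(m)}$ \cite{CKS81}. Each tape cell is checked by a separate objective, in the spirit of Kozen's reduction for DFA intersection \cite{Koz77}.

Fix an alternating machine with a binary tape. On input $x$, let it use $m$ cells with initial contents $x_1,\dots,x_m$. We may assume that every control state has a transition on each bit, that a head move off the tape leaves the head in place, and that $x$ is accepted exactly when the existential player can force a visit to the control state $q_{\rm acc}$.

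The domain has \emph{simulation states} $\langle q,j\rangle$ and $\langle\tau,j\rangle$, for control states $q$, transitions $\tau$, and cells $j$. It starts with the initial control state and head position. At $\langle q,j\rangle$ the agent claims a bit $b$ as the content of cell $j$. A transition $\tau$ from $q$ reading $b$ is chosen, by the agent if $q$ is existential and by the environment otherwise. This leads to $\langle\tau,j\rangle$, where a deterministic action updates the control state and head position.

Every simulation state also has an action $\nm{audit}$, with successors $\nm{test}_1,\dots,\nm{test}_{m+1}$. The only action at $\nm{test}_j$ has the successors $\nm{test}_j$ and $\nm{pass}_j$, and $\nm{pass}_j$ is a sink. There are $O(m)$ states, each carrying an index $j$.

The fluents $\nm{rd}_b$ and $\nm{wr}_b$ hold at $\langle\tau,j\rangle$ when $\tau$ reads and writes $b$, respectively. The fluent $\nm{acc}$ holds at $\langle q_{\rm acc},j\rangle$, the fluent $\nm{post}$ at test and pass states, and the fluent $\nm{pass}$ at pass states. The fluent $\nm{ge}_i$ holds when the index is at least $i$. Constantly many further fluents identify $q$ and $\tau$. For $1\le i\le m$, put $\nm{eq}_i=\nm{ge}_i\land\neg\nm{ge}_{i+1}$ and
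\begin{align*}
\rho_{i,b}&=\neg\bigl(\nm{eq}_i\land(\nm{rd}_0\lor\nm{rd}_1)\bigr)\Until(\nm{eq}_i\land\nm{rd}_b),\\
\nm{bad}_i&=\neg\Diamond\nm{acc}\ \lor\ \rho_{i,1-x_i}\ \lor\bigvee_{b\in\{0,1\}}\Diamond(\nm{eq}_i\land\nm{wr}_b\land\Next\rho_{i,1-b}).
\end{align*}
The formula $\rho_{i,b}$ says that the next claim about cell $i$ is $b$. So all the $\nm{bad}_i$ are false exactly when all claims are correct and $q_{\rm acc}$ has been visited. Their truth values do not change after an audit. The goal has $n=2m+1$ objectives:
\[
\varphi_1=\nm{true},\qquad
\varphi_{2i+1}=\Diamond(\nm{post}\land\nm{ge}_{i+1}),\qquad
\varphi_{2i}=\varphi_{2i+1}\lor\bigl(\nm{bad}_i\land\Diamond(\nm{pass}\land\nm{eq}_i)\bigr).
\]
They form a chain and have constant size, hence DFAs with constantly many states. A history ending in a simulation state has tier $1$, and one ending in $\nm{test}_i$ has tier $2i-1$. One ending in $\nm{pass}_i$ has tier $2i$ if $i\le m$ and $\nm{bad}_i$ holds, and tier $2i-1$ otherwise.

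Consider a history ending in $\nm{test}_i$. If $i\le m$ and $\nm{bad}_i$ holds, then $w=2i-1$ and $p=2i$ as long as the play stays there. Condition (P) forbids stopping, so the history is not viable. Otherwise $w=p=2i-1$, and stopping is adaptive.

At a history ending in a simulation state, $w=1$, because the environment can answer an audit with $\nm{test}_1$ and stay there. Also $p=n$ and every action is $n$-open, because an audit can lead to $\nm{test}_{m+1}$.

If $x$ is accepted, the agent can claim correctly, force a visit to $q_{\rm acc}$, audit, and stop. By the above, this strategy is adaptive. Conversely, an adaptive strategy has only finite plays and never stops in a simulation state, so it audits on every play. All successors of the audit are viable, so no $\nm{bad}_i$ holds at that point. The strategy therefore forces a correct computation to visit $q_{\rm acc}$, and $x$ is accepted.

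(c) Given $e$, let $c=e+1$. By the time hierarchy theorem, some language is decidable in time $2^{|x|^c}$ but not in time $2^{O(|x|^e)}$. Apply the reduction to it, with $m=O(|x|^c)$. This time write the index with $c$ digits in a base of size $O(|x|)$, and use one fluent for each statement ``digit $u$ is at least $v$''. Lexicographic comparison expresses $\nm{ge}_i$ by a formula of size $O(c)$.

Now $|\F|=O(|x|)$, the objectives have constant size, and $n$ is polynomial in $|x|$. If $S=2^\F$ is required, the unused states can be added as sinks in time $2^{O(|x|)}$. The supposed algorithm would decide the language in time $2^{O(|x|^e)}$, a contradiction.

For the last assertion, use a machine whose first step chooses existentially between a machine for the language and one for its complement. An adaptive strategy then always exists, and its first action tells whether $x$ is in the language.
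\end{proof}

\paragraph{Length of Executions.}
Acting while computing can lengthen a play. Yet the dependence on $n$ and $N$ in the length bound of Theorem~\ref{thm:main}(b) cannot be improved, even with unlimited computation in advance.

\begin{theorem}\label{thm:length}
There is a fixed domain with the following property. For all $m\ge2$ and $1\le R\le m$, some goal with $n=3R+1$ and $N=O(m)$ has $w(s_0)\ge1$ and admits an adaptive strategy, and every strategy that satisfies (W) at all its histories and (P) at its viable histories has a play with at least $Rm^3=\Omega(nN^3)$ moves.
\end{theorem}
\begin{proof}
The domain has eight \emph{marked states}, one for each subset of three marks. It also has states $\nm{new}$ (initial), $\nm{clear}$, and $\nm{back}$, and sinks $\nm{low}$, $\nm{mid}$, and $\nm{high}$. From any state other than a sink, the agent can move deterministically to $\nm{clear}$ or to any marked state. At a marked state it can $\nm{commit}$, with successors $\nm{back}$, $\nm{low}$, and $\nm{high}$. At $\nm{back}$ it can $\nm{advance}$, with successors $\nm{mid}$ and $\nm{new}$.

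The \emph{round} of a history is its number of occurrences of $\nm{new}$. A \emph{block} is a maximal nonempty run of marked states. Take the pairwise coprime numbers $(m_1,m_2,m_3)=(2m-1,2m,2m+1)$. A block is \emph{$j$-good} if its length is a multiple of $m_j$ and mark $j$ occurs exactly at its positions $m_j,2m_j,\dots$, counted from $1$. It is \emph{perfect} if it is $j$-good for all three $j$. Perfect blocks exist, and their length is at least $m_1m_2m_3\ge m^3$.

Put $k_r=3R+2-r$. Histories in rounds after $R$ get tier $2R+1$. In a round $r\le R$, the tier depends on the last state:
\begin{itemize}
\item at $\nm{low}$, it is $2r$ if the last block is $1$-good, and $2r-1$ otherwise;
\item at $\nm{mid}$, it is $2r+1$ if the last block is $2$-good, and $2r$ otherwise;
\item at $\nm{high}$, it is $k_r$ if all blocks committed in round $r$ are $3$-good, and $k_r-1$ otherwise;
\item elsewhere, it is $2r$.
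\end{itemize}
Let $\varphi_i$ express that the tier is at least $i$. This property involves only bounded counting and fixed distances between marks, so it is first-order definable and hence expressible in \LTLf. The numbers $2r$, $2r+1$, and $k_r$, for $1\le r\le R$, are all distinct. Each $\varphi_i$ therefore depends on at most one kind of goodness in one round. Its DFA stores the last state and the round up to $R+1$. During that one round it also stores a counter modulo some $m_j$ and constantly many flags. This takes $O(R+m)=O(m)$ states.

A history in round $r\le R$ is \emph{ready} if it ends in $\nm{back}$ and its last block is $2$-good. It is \emph{waiting} if it is not ready, does not end in a sink, and all blocks committed in round $r$ are $3$-good. From a waiting history, the environment can hold the tier to at most $2r$ by answering $\nm{commit}$ with $\nm{low}$ and $\nm{advance}$ with $\nm{mid}$. Thus $w=2r$. The agent can go to $\nm{clear}$, write a perfect block, commit, and stop. Since no extension has tier above $k_r$, this shows that $p=k_r$. At a ready history, the same answers hold the tier to at most $2r+1$, and to at most $2r$ unless the agent advances at once. Thus $w=2r+1$ there, and every strategy enforcing this tier starts with $\nm{advance}$.

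From a waiting history, consider the strategy that in each round clears, writes a perfect block, commits, and advances from $\nm{back}$. It stops in sinks and after round $R$, where all extensions have the same tier. By the values just computed, it satisfies (W) and (P) throughout. So all waiting histories, including $s_0$, are viable.

Now take any strategy as in the statement. Let the environment answer $\nm{commit}$ with $\nm{back}$ and $\nm{advance}$ with $\nm{new}$. At a waiting history, (P) forbids stopping, advancing, and committing a block that is not $3$-good. Condition (W) forbids committing a block that is not $1$-good. The next history is therefore waiting or ready. By (W) the play is finite, so it reaches a ready history, whose last block is perfect. There (W) forces the agent to advance, and the next round begins. Hence the play contains a perfect block in each of the $R$ rounds.
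\end{proof}

\section{Conclusion and Future Work}

Adaptive strategies exist for all multi-tier goals exactly on the retry-free domains. There they can be obtained from linearly many games, and only single-objective games are needed before execution. On other domains, linearly many games suffice to enforce the best guarantee while meeting the pending condition at every viable history, whereas complete synthesis is EXPTIME-hard. We have not evaluated the technique experimentally, and our per-move bound concerns explicit rather than symbolic representations. We leave open whether strongly adaptive strategies can be obtained with both the construction time and the time per move of Theorem~\ref{thm:main}. Combining multi-tier goals with multi-tier environments, as proposed in \cite{DPZ25}, is another direction for future work.

\end{document}
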